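\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\leb}{\mathfrak L}
\newcommand{\cc}{\mathfrak c}
\newcommand{\CC}{\mathfrak C}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Optimal transport from Lebesgue to a point process by simultaneous swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
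We give a short proof of the theorem of Huesmann and Sturm that Lebesgue measure and an equivariant point process have a unique optimal coupling whenever the asymptotic mean transportation cost is finite. Uniqueness comes from one explicit perturbation, which carries out all two-point swaps at once. Existence comes from weak compactness in a Hilbert space. No transport problem on a bounded set has to be solved.

The proof also covers semicouplings, shows that the optimizer is a factor allocation, and gives the convergence of approximations on boxes.
\end{abstract}

\maketitle

\section{Introduction and statement of main results}

(a) A \emph{fair allocation} divides $\R^d$ among the points of a point process, in a translation equivariant way, so that each point receives unit volume. Huesmann and Sturm \cite{HS} singled out one such allocation by minimizing the transportation cost per unit volume. They proved that the minimizer exists and is unique, even among couplings which are allowed to split mass. The purpose of this paper is to prove their theorem by a direct argument.

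\medskip
(b) Let $\mu^\bullet$ be an equivariant point process on $\R^d$ of intensity $\beta\le1$; see Section~\ref{s:pp}. It need not be simple or ergodic. Let $\leb$ be Lebesgue measure and $B_n=[0,2^n)^d$. The cost is $c(x,y)=\vartheta(|x-y|)$, where the \emph{scale} $\vartheta\colon\R_+\to\R_+$ is continuous, strictly increasing and unbounded, with $\vartheta(0)=0$.

A \emph{coupling} is a random measure $q^\bullet$ on $\R^d\times\R^d$ whose marginals are almost surely $\leb$ and $\mu^\omega$. For a \emph{semicoupling}, the first marginal need only be at most $\leb$. We call $q^\bullet$ \emph{equivariant} if $q^{\omega+z}(A+z,A'+z)=q^\omega(A,A')$ for all $z\in\R^d$, and \emph{$\Z^d$-equivariant} if this holds for $z\in\Z^d$. With $\Pi$ the set of all couplings, put
\[
\CC_\infty(q^\bullet)=\liminf_{n\to\infty}2^{-nd}\,\E\int_{\R^d\times B_n}c\,dq^\bullet,
\qquad
\cc_\infty=\liminf_{n\to\infty}\inf_{q^\bullet\in\Pi}2^{-nd}\,\E\int_{\R^d\times B_n}c\,dq^\bullet .
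\]
A coupling is \emph{optimal} if it is equivariant and minimizes $\CC_\infty$ over $\Pi$.

In dimension one, uniqueness needs a condition on the scale:
\begin{equation}\tag{N}\label{N}
\leb\{r\ge0:\vartheta(r+s)-\vartheta(r)=t\}=0\qquad\text{for all }s,t>0 .
\end{equation}
It holds for every strictly convex or strictly concave scale, in particular for $r^p$ with $p\neq1$. In dimensions $d\ge2$ the scale is arbitrary.

\begin{theorem}[{\cite[Theorem 1.1]{HS}}]\label{t:main}
Let $\beta=1$, and assume \eqref{N} if $d=1$. If $\cc_\infty<\infty$, then $\leb$ and $\mu^\bullet$ have exactly one optimal coupling, up to null sets.
\end{theorem}

For $d=1$, Section~6 of \cite{HS} excludes only $\vartheta(r)=r$. That is not enough, as Example~\ref{ex} shows. The proof in \cite{HS} uses \eqref{N} tacitly, since its Lemma~6.1 is false whenever \eqref{N} fails; see Remark~\ref{r:N}.

\medskip
(c) We obtain Theorem~\ref{t:main} from a more precise statement, which contains the extension to semicouplings in \cite{HS}. Put
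\[
\cc_n=2^{-nd}\inf\Bigl\{\E\int c\,dq^\bullet:\ q^\bullet\text{ a semicoupling of $\leb$ and }1_{B_n}\mu^\bullet\Bigr\},
\qquad \cc=\liminf_{n\to\infty}\cc_n .
\]
Restriction to $\R^d\times B_n$ shows that $\cc\le\cc_\infty$, and that $\cc\le\CC_\infty(q^\bullet)$ for every semicoupling of $\leb$ and $\mu^\bullet$. Unused mass is sent to a cemetery point $\eth$, with $c(x,\eth)=0$ and $\eth+z=\eth$.

\begin{theorem}\label{t:semi}
Let $\beta\le1$ and $\cc<\infty$.
\begin{enumerate}
\item[(i)] There is an equivariant semicoupling $q^\bullet$ with $\CC_\infty(q^\bullet)=\cc$. It is a measurable function of $\mu^\bullet$, and it is a coupling if $\beta=1$. Moreover, $\cc_n\to\cc$.
\item[(ii)] Assume \eqref{N} if $d=1$. Every $\Z^d$-equivariant semicoupling with $\CC_\infty=\cc$ equals $q^\bullet$ almost surely. There is a map $T^\omega\colon\R^d\to\R^d\cup\{\eth\}$, depending measurably on $\mu^\omega$ alone, such that $T^{\omega+z}(x+z)=T^\omega(x)+z$ and, almost surely,
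\[
q^\omega=(\mathrm{id},T^\omega)_*\leb\quad\text{on }\R^d\times\R^d .
\]
Moreover, $\cc=\E\,c(0,T^\bullet(0))$.
\end{enumerate}
\end{theorem}

Theorem~\ref{t:main} follows at once. Every coupling $\tilde q^\bullet$ satisfies $\cc\le\cc_\infty\le\CC_\infty(\tilde q^\bullet)$. So the coupling in (i) is optimal and $\cc_\infty=\cc$, and (ii) gives uniqueness.

\medskip
(d) The map $T$ can be recovered from any nearly optimal maps on boxes.

\begin{theorem}\label{t:conv}
In the setting of Theorem~\ref{t:semi}(ii), let $T_n\colon\R^d\to\R^d\cup\{\eth\}$ be random maps with $(T_n)_*\leb=1_{B_n}\mu^\bullet$ on $\R^d$ and $2^{-nd}\,\E\int c(x,T_n(x))\,dx\to\cc$. Then
\[
2^{-nd}\,\E\,\leb\{x\in B_n:T_n(x)\ne T(x)\}\longrightarrow0 .
\]
\end{theorem}

This contains Theorem~1.2 of \cite{HS}; see Remark~\ref{r:doubling}. We do not revisit the Poisson cost estimates of that paper, or its description of the cells for quadratic cost.

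\medskip
(e) The systematic study of fair allocations goes back to \cite{HP,HHP}, and that of invariant transports between random measures to \cite{LT}. The proof of Theorem~\ref{t:main} in \cite{HS} first solves the semicoupling problem on bounded sets, including uniqueness and measurable dependence on the configuration. It then shows by a tiling argument that an optimal coupling is optimal on every bounded set, and patches the resulting maps together. Existence is obtained from vague limits on $\R^d\times\R^d\times\Omega$ with $\Omega$ compact, and the factor property from convergence of the maps. The extensions to general random measures in \cite{H,HM} also derive uniqueness from the problem on bounded sets. The recent paper \cite{HW} treats the existence half for power costs, again through vague limits.

Our starting point is that two sites which both split their mass between the same two points can trade in either direction. Almost always, one direction is strictly cheaper. The difficulty is to make infinitely many overlapping trades, measurably and equivariantly, without giving away more mass than is there. This is solved by performing each trade at a rate proportional to \emph{the product of the four densities involved}. The proof then has two steps:
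\begin{itemize}
\item The swap shows that the density of a minimizer takes only the values $0$ and $1$. This replaces the theory on bounded sets, local optimality and the patching of maps.
\item Equivariant densities form a weakly compact set in a Hilbert space. This gives existence with no topology on $\Omega$. Theorem~\ref{t:conv} follows by testing the weak convergence against its own limit.
\end{itemize}

Several ingredients are borrowed. Averaging over the position of a box is the ``second randomization'' of \cite{HS}, and the final average over a unit cube appears in \cite{HW}. Deducing uniqueness from the midpoint of two minimizers is classical and is used in \cite{HS}. Invariant transports are written as densities in \cite{HK}, and weak $L^2$ limits of fractional matchings are taken in \cite[Lemma~2.3]{BKS}. Korman and McCann \cite{KM} use four-point perturbations of densities to prove uniqueness in capacity-constrained transport. The role of null level sets in semidiscrete transport is known from \cite{CT}. For the mass transport principle see \cite{BLPS,LT}. We have not found the product-weighted swap in the literature.

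\subsection{Outline}
Section~\ref{s:setup} introduces densities and two elementary lemmas. Section~\ref{s:uniq} proves uniqueness. Section~\ref{s:constr} proves existence and completes the proofs of Theorems~\ref{t:semi} and~\ref{t:conv}. Section~\ref{s:one} discusses \eqref{N}. Besides basic measure theory, we use only that a closed, bounded, convex subset of a Hilbert space is weakly sequentially compact.

\section{Set-up and basic concepts}\label{s:setup}

\subsection{Point processes}\label{s:pp}
The probability space $(\Omega,\mathfrak A,\PP)$ carries a measurable flow $(\omega,z)\mapsto\omega+z$, $z\in\R^d$, which preserves $\PP$. The point process is a random locally finite measure
\[
\mu^\omega=\sum_{\xi\in\Xi(\omega)}k^\omega(\xi)\,\delta_\xi,\qquad k^\omega(\xi)\in\{1,2,\dots\},
\]
with $\mu^{\omega+z}(A+z)=\mu^\omega(A)$ and $\E\mu^\bullet(A)=\beta\leb(A)$. Points $x,y\in\R^d$ are called \emph{sites}, and points of $\Xi$ are called \emph{centers}. We usually suppress $\omega$, and we write $U=[0,1)^d$.

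A function of $\omega$ and of some sites and centers is \emph{$\Z^d$-equivariant} if its value does not change when the same $z\in\Z^d$ is added to $\omega$ and to all other arguments.

\subsection{Semicouplings as densities}
Let $M$ be the $\sigma$-finite measure on triples $(\omega,x,\xi)$ given by
\[
\int\phi\,dM=\E\int_{\R^d}\sum_{\xi\in\Xi}\phi(x,\xi)\,dx .
\]
It is invariant under translations. A semicoupling of $\leb$ and $1_B\mu^\bullet$ satisfies $q^\omega(A\times\{\xi\})\le\leb(A)$. By the Radon--Nikodym theorem, $dq^\omega\,d\PP=f\,dM$ for a jointly measurable $f$ with values in $[0,1]$. Thus $f(x,\xi)$ is the fraction of the site $x$ which is sent to $\xi$. The marginal conditions say that, almost everywhere,
\begin{equation}\label{e:marg}
\sum_{\xi\in\Xi}f(x,\xi)\le1,\qquad \int f(x,\xi)\,dx=k(\xi)1_B(\xi).
\end{equation}
Conversely, each such $f$ defines a semicoupling, and we identify the two. If $q^\bullet$ is $\Z^d$-equivariant, then $f$ agrees $M$-a.e.\ with each of its integer translates. We then make $f$ exactly $\Z^d$-equivariant by keeping its values for $x\in U$ and extending them.

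\subsection{Mass transport and cost}

\begin{lemma}\label{l:mtp}
If a measure $m$ on $\R^d\times\R^d$ is invariant under the diagonal action of $\Z^d$, then $m(U\times\R^d)=m(\R^d\times U)$.
\end{lemma}

\begin{proof}
We have $\sum_{z\in\Z^d}m(U\times(U+z))=\sum_{z\in\Z^d}m((U-z)\times U)$.
\end{proof}

In particular, for $\Z^d$-equivariant $\phi\ge0$,
\begin{equation}\label{e:av}
\av{\phi}:=\E\int_U\sum_{\xi\in\Xi}\phi(x,\xi)\,dx=\E\sum_{\xi\in\Xi\cap U}\int_{\R^d}\phi(x,\xi)\,dx .
\end{equation}
We also use this notation for signed $\phi$ with $\av{|\phi|}<\infty$.

Let $f$ be a $\Z^d$-equivariant semicoupling of $\leb$ and $\mu^\bullet$. The second expression in \eqref{e:av} gives $\av f=\beta$. If $\beta=1$, the first expression then forces $\sum_\xi f(x,\xi)=1$ a.e., so $f$ is a coupling. Splitting $B_n$ into unit cubes gives
\begin{equation}\label{e:cost}
\CC_\infty(f)=\av{cf}\ge\cc_n\qquad\text{for every }n .
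\end{equation}
From now on we assume $\cc<\infty$.

\begin{definition}
A \emph{minimizer} is a $\Z^d$-equivariant semicoupling $f$ of $\leb$ and $\mu^\bullet$ with $\av{cf}\le\cc$. By \eqref{e:cost}, equality then holds.
\end{definition}

\subsection{Absence of ties}

\begin{lemma}\label{l:ties}
Assume \eqref{N} if $d=1$. For distinct $\xi,\eta\in\R^d\cup\{\eth\}$, every level set of $D=c(\cdot,\xi)-c(\cdot,\eta)$ is Lebesgue null.
\end{lemma}

\begin{proof}
If $\xi$ or $\eta$ is $\eth$, each level set lies in a sphere. So let $\xi,\eta\in\R^d$.

Let $d\ge2$. On the sphere $|x-\eta|=r$, the equation $D(x)=t$ determines $|x-\xi|$, and hence confines $x$ to a hyperplane. A hyperplane meets the sphere in a set of surface measure zero. Now integrate over $r$.

Let $d=1$. Between $\xi$ and $\eta$, the function $D$ is strictly monotone. On each of the two remaining half-lines it equals $\pm(\vartheta(r+s)-\vartheta(r))$, where $s=|\xi-\eta|$ and $r$ is the distance to the endpoint. So \eqref{N} applies.
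\end{proof}

\section{Uniqueness}\label{s:uniq}

In this section we assume \eqref{N} if $d=1$.

\begin{proposition}\label{p:swap}
Every minimizer $f$ takes only the values $0$ and $1$, $M$-almost everywhere.
\end{proposition}

\begin{proof}
Put $f(x,\eth)=1-\sum_{\xi\in\Xi}f(x,\xi)$ and $k(\eth)=1$. In this proof, $\xi$ and $\eta$ range over $\Xi\cup\{\eth\}$, so $f(x,\cdot)$ is a probability vector.

(i) \emph{The swap.} For sites $x,y$ define
\begin{align*}
w(x,y,\xi,\eta)&=1_{\{\xi\ne\eta\}}\,\frac{f(x,\xi)f(x,\eta)f(y,\xi)f(y,\eta)}{k(\xi)k(\eta)},\\
\Delta(x,y,\xi,\eta)&=c(x,\xi)+c(y,\eta)-c(x,\eta)-c(y,\xi).
\end{align*}
Both functions are $\Z^d$-equivariant. Exchanging $x$ with $y$, or $\xi$ with $\eta$, preserves $w$ and reverses the sign of $\Delta$.

If $\xi\ne\eta$, at least one of them is a center, so \eqref{e:marg} gives $\int f(y,\xi)f(y,\eta)\,dy\le k(\xi)k(\eta)$. Therefore
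\begin{equation}\label{e:key}
\sum_\eta\int w(x,y,\xi,\eta)\,dy\le f(x,\xi)\sum_\eta f(x,\eta)=f(x,\xi).
\end{equation}
Put
\[
h(x,\xi)=\sum_\eta\int w\,\sgn\Delta\;dy .
\]
By \eqref{e:key} we have $|h|\le f$. Also by \eqref{e:key}, the following sum and integral converge absolutely, so they vanish by antisymmetry:
\[
\sum_\xi h(x,\xi)=0,\qquad\qquad \int h(x,\xi)\,dx=0\quad\text{for }\xi\in\Xi .
\]
Hence $f-h$ is again a $\Z^d$-equivariant semicoupling. By \eqref{e:cost} its cost is at least $\cc=\av{cf}$, so $\av{ch}\le0$.

(ii) \emph{The gain.} For $\Z^d$-equivariant $\phi(x,y,\xi,\eta)$ write
\[
I(\phi)=\E\int_U\int_{\R^d}\sum_{\xi,\eta}w\,\phi\;dy\,dx .
\]
For $\phi\ge0$, this is unchanged if $\xi$ and $\eta$ are exchanged in $\phi$. By Lemma~\ref{l:mtp}, it is also unchanged if $x$ and $y$ are exchanged in $\phi$. The same follows for signed $\phi$ with $I(|\phi|)<\infty$.

By \eqref{e:key}, $I(c(x,\xi))\le\av{cf}<\infty$. So each of the four terms of $\Delta$ is integrable, and by the two symmetries they contribute equally to $I(\Delta\sgn\Delta)$. Thus
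\begin{equation}\label{e:gain}
I(|\Delta|)=4\,I\bigl(c(x,\xi)\sgn\Delta\bigr)=4\av{ch}\le0 .
\end{equation}

(iii) \emph{Conclusion.} Fix $\omega$, $x$ and $\xi\ne\eta$. By Lemma~\ref{l:ties}, $\Delta=D(x)-D(y)$ is nonzero for almost every $y$. Hence \eqref{e:gain} implies $I(1)=0$. Restricting $y$ to $U$, we find that almost surely
\[
\Bigl(\int_Uf(x,\xi)f(x,\eta)\,dx\Bigr)^2=0\qquad\text{for all }\xi\ne\eta .
\]
So the probability vector $f(x,\cdot)$ has a single nonzero entry for almost every $x\in U$. By equivariance, the same holds for almost every $x\in\R^d$.
\end{proof}

\begin{corollary}\label{c:uniq}
Any two minimizers agree $M$-almost everywhere.
\end{corollary}

\begin{proof}
If $f_1$ and $f_2$ are minimizers, then so is $\frac12(f_1+f_2)$. All three are $\{0,1\}$-valued, which forces $f_1=f_2$.
\end{proof}

\section{Construction of optimal semicouplings}\label{s:constr}

\subsection{Averaging and weak limits}
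Let $H$ be the Hilbert space of $\Z^d$-equivariant functions $g$ with $\av{g^2}<\infty$. It is the space $L^2$ of the restriction of $M$ to $\{x\in U\}$. Let $K$ be the set of $\Z^d$-equivariant $g\ge0$ such that, almost everywhere,
\[
\sum_{\xi\in\Xi}g(x,\xi)\le1,\qquad\int g(x,\xi)\,dx\le k(\xi).
\]
For $g\in K$, formula \eqref{e:av} gives $\av{g^2}\le\av g\le\beta$, and $g$ is a semicoupling of $\leb$ and $\mu^\bullet$ exactly when $\av g=\beta$. Thus $K$ is a bounded convex subset of $H$. It is closed by Fatou's lemma, since a convergent sequence in $H$ has a subsequence which converges $M$-a.e. So $K$ is weakly sequentially compact.

Given a semicoupling $q_n$ of $\leb$ and $1_{B_n}\mu^\bullet$ with density $f_n$, put
\begin{equation}\label{e:gn}
g_n^\omega(x,\xi)=2^{-nd}\sum_{z\in\Z^d}1_{B_n}(x+z)\,f_n^{\omega+z}(x+z,\xi+z).
\end{equation}
This function is $\Z^d$-equivariant. Exactly $2^{nd}$ integer translates of any given point lie in $B_n$. Applying this to $x$ and to $\xi$, we see from \eqref{e:marg} that $g_n\in K$. Since $\PP$ is invariant and the cubes $U+z$ tile $\R^d$,
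\begin{equation}\label{e:unfold}
\av{g_n\phi}=2^{-nd}\,\E\int_{B_n\times B_n}\phi\,dq_n\qquad\text{for every $\Z^d$-equivariant }\phi\ge0 .
\end{equation}

\begin{proposition}\label{p:exist}
Suppose that $a_n:=2^{-nd}\,\E\int c\,dq_n$ tends to $\cc$ along some subsequence. Then, along a further subsequence, $g_n$ converges weakly in $H$ to a minimizer. In particular, a minimizer exists.
\end{proposition}

\begin{proof}
Pass to a further subsequence along which $g_n$ converges weakly to some $f\in K$. For $R>0$ let $\chi_R=1_{\{|x-\xi|\le R\}}$. The functions $\chi_R$ and $c\chi_R$ belong to $H$, because the intensity is finite.

Let $2^n>2R$. The centers in $[R,2^n-R)^d$ have mean total mass $\beta(2^n-2R)^d$, and every site within distance $R$ of such a center lies in $B_n$. The mean mass which $q_n$ moves farther than $R$ is at most $2^{nd}a_n/\vartheta(R)$. So \eqref{e:unfold} gives
\[
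\av{g_n\chi_R}\ge\beta\,(1-2^{1-n}R)^d-\frac{a_n}{\vartheta(R)},\qquad \av{g_n\,c\chi_R}\le a_n .
\]
Letting $n\to\infty$, we obtain $\av{f\chi_R}\ge\beta-\cc/\vartheta(R)$ and $\av{f\,c\chi_R}\le\cc$. Letting $R\to\infty$, we obtain $\av f=\beta$ and $\av{cf}\le\cc$. Thus $f$ is a minimizer.

Semicouplings $q_n$ as in the hypothesis exist by the definition of $\cc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:semi}]
(i) If $q^\bullet$ is a semicoupling of $\leb$ and $1_{B_n}\mu^\bullet$, then so is its conditional expectation given $\mu^\bullet$, and the mean cost is the same. Hence $\cc_n$ does not change if we replace $\Omega$ by the space of counting measures, with the law of $\mu^\bullet$ and the flow of translations. We work on that space, and pull the result back along $\omega\mapsto\mu^\omega$. The result is then a function of $\mu^\bullet$.

Take a minimizer $f$ from Proposition~\ref{p:exist}, and put
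\[
\bar f^\omega(x,\xi)=\int_Uf^{\omega+u}(x+u,\xi+u)\,du .
\]
The integrand is $\Z^d$-periodic in $u$, so $\bar f$ is equivariant under all of $\R^d$. For fixed $u$, the integrand is a semicoupling with cost
\[
\int_{U+u}\E\sum_{\xi\in\Xi}c(x,\xi)f(x,\xi)\,dx=\av{cf},
\]
because the expectation is $\Z^d$-periodic in $x$. By Fubini's theorem, $\bar f$ is a minimizer. Let $q^\bullet$ be the semicoupling with density $\bar f$. We saw after \eqref{e:av} that it is a coupling if $\beta=1$. By \eqref{e:cost}, $\CC_\infty(q^\bullet)=\cc$ and $\cc_n\le\cc$ for all $n$. Hence $\cc_n\to\cc$.

(ii) Uniqueness is Corollary~\ref{c:uniq}, applied on the original space $\Omega$. Define $T(x)=\xi$ if $\xi$ is the only center with $\bar f(x,\xi)=1$, and $T(x)=\eth$ if there is no such center. This map is measurable and equivariant, and it depends only on $\mu^\bullet$. By Proposition~\ref{p:swap}, $\bar f(x,\xi)=1_{\{T(x)=\xi\}}$ almost everywhere, so $T$ induces $q^\bullet$. Finally, $\E\,c(x,T(x))$ does not depend on $x$, and its integral over $U$ is $\av{c\bar f}=\cc$.
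\end{proof}

\subsection{Convergence of the maps}

\begin{proof}[Proof of Theorem~\ref{t:conv}]
Form $g_n$ as in \eqref{e:gn} from $f_n=1_{\{T_n(x)=\xi\}}$, and let $f=1_{\{T(x)=\xi\}}$. By Proposition~\ref{p:exist} and Corollary~\ref{c:uniq}, every subsequence of $(g_n)$ has a further subsequence which converges weakly to $f$. So the whole sequence does. Testing against $f$ and using \eqref{e:unfold},
\[
2^{-nd}\,\E\,\leb\{x\in B_n:T_n(x)=T(x)\ne\eth\}=\av{g_nf}\longrightarrow\av{f^2}=\beta .
\]
The set on the left is contained in both $\{x\in B_n:T_n(x)\ne\eth\}$ and $\{x\in B_n:T(x)\ne\eth\}$. Each of these two sets has mean measure at most $\beta2^{nd}$, and on the rest of $B_n$ both maps equal $\eth$. Hence
\[
2^{-nd}\,\E\,\leb\{x\in B_n:T_n(x)\ne T(x)\}\le2\bigl(\beta-\av{g_nf}\bigr)\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{remark}\label{r:doubling}
Theorem~1.2 of \cite{HS} concerns the optimal maps $T_{z,n}$ for random boxes containing a given $z\in\Z^d$. The $n$th box is $B_n-v$, where $v$ is uniform on $(B_n\cap\Z^d)-z$ and independent of $\omega$. Thus $T_{z,n}^\omega(x)=T_n^{\omega+v}(x+v)-v$, where $T_n$ is the optimal map for $B_n$, whose normalized mean cost is $\cc_n$. For $z'\in\Z^d$, averaging over $v$ and $\omega$ gives
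\[
\E\,\leb\{x\in U+z':T_{z,n}(x)\ne T(x)\}=2^{-nd}\,\E\,\leb\{x\in B_n+z'-z:T_n(x)\ne T(x)\}.
\]
The right-hand side tends to $0$ by Theorem~\ref{t:conv}, since $\leb((B_n+z'-z)\setminus B_n)=o(2^{nd})$. Covering a bounded set by finitely many unit cubes yields the assertion of that theorem.
\end{remark}

\section{The condition in dimension one}\label{s:one}

Condition \eqref{N} entered only through Lemma~\ref{l:ties}. It cannot be replaced by the requirement that $\vartheta$ be nonlinear.

\begin{example}\label{ex}
Let $d=1$ and $\vartheta(r)=\max\{r,r^2/2\}$. Let $\omega$ be uniform on $\R/3\Z$, and let $\mu^\omega$ be the counting measure on $\omega+3\Z+\{-\frac14,0,\frac14\}$. This process has unit intensity. In coordinates relative to $\omega$, define a periodic allocation $S$ by
\[
[-\tfrac32,-\tfrac12)\mapsto-\tfrac14,\qquad[-\tfrac12,\tfrac12)\mapsto0,\qquad[\tfrac12,\tfrac32)\mapsto\tfrac14 .
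\]
Let $S'$ be the same, except that it sends $[\frac14,\frac12)$ to $\frac14$ and $[\frac12,\frac34)$ to $0$. Both maps induce equivariant couplings.

Put $\psi(x)=\operatorname{dist}(x,\omega+3\Z)$. Then $c(x,\xi)\ge\psi(x)-\psi(\xi)$, with equality on the graphs of $S$ and $S'$. By \eqref{e:av}, every equivariant coupling $f$ satisfies
\[
\av{cf}\ge\E\int_U\psi\,d\leb-\E\int_U\psi\,d\mu^\bullet=\tfrac34-\tfrac16=\tfrac7{12},
\]
with equality for $S$ and $S'$. Theorem~\ref{t:semi}(i), which does not use \eqref{N}, now gives $\cc_\infty=\cc=\frac7{12}$. So $S$ and $S'$ induce two different optimal couplings.
\end{example}

\begin{remark}\label{r:N}
Suppose that \eqref{N} fails for some $s$ and $t$. Take a bounded set $A\subset\R_+$ of positive measure on which $\vartheta(r+s)-\vartheta(r)=t$. Then all couplings of the uniform distribution on $A$ with $\frac12(\delta_0+\delta_{-s})$ have the same cost. Hence \eqref{N} is necessary for the uniqueness statement in \cite[Lemma~6.1]{HS}, on which the proof in that paper rests. It is also necessary for the standing assumption of \cite{H} that the classical Monge problem has a unique solution. We do not claim that every scale violating \eqref{N} admits a point process with two optimal couplings.
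\end{remark}

\begin{thebibliography}{99}

\bibitem{BLPS} I. Benjamini, R. Lyons, Y. Peres and O. Schramm, Group-invariant percolation on graphs, \emph{Geom. Funct. Anal.} \textbf{9} (1999), 29--66.

\bibitem{BKS} M. Bowen, G. Kun and M. Sabok, Perfect matchings in hyperfinite graphings, arXiv:2106.01988.

\bibitem{CT} J. A. Cuesta-Albertos and A. Tuero-D\'{\i}az, A characterization for the solution of the Monge--Kantorovich mass transference problem, \emph{Statist. Probab. Lett.} \textbf{16} (1993), 147--152.

\bibitem{HK} M.-O. Haji-Mirsadeghi and A. Khezeli, Stable transports between stationary random measures, \emph{Electron. J. Probab.} \textbf{21} (2016), no.~51.

\bibitem{HHP} C. Hoffman, A. E. Holroyd and Y. Peres, A stable marriage of Poisson and Lebesgue, \emph{Ann. Probab.} \textbf{34} (2006), 1241--1272.

\bibitem{HP} A. E. Holroyd and Y. Peres, Extra heads and invariant allocations, \emph{Ann. Probab.} \textbf{33} (2005), 31--52.

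\bibitem{H} M. Huesmann, Optimal transport between random measures, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{52} (2016), 196--232.

\bibitem{HM} M. Huesmann and B. M\"uller, Transportation of random measures not charging small sets, arXiv:2303.00504.

\bibitem{HS} M. Huesmann and K.-T. Sturm, Optimal transport from Lebesgue to Poisson, \emph{Ann. Probab.} \textbf{41} (2013), 2426--2478.

\bibitem{HW} M. Huesmann and A. Wachtel, Asymptotic transportation cost of the optimal matching subject to different boundary conditions, arXiv:2611.17066.

\bibitem{KM} J. Korman and R. J. McCann, Insights into capacity-constrained optimal transport, \emph{Proc. Natl. Acad. Sci. USA} \textbf{110} (2013), 10064--10067.

\bibitem{LT} G. Last and H. Thorisson, Invariant transports of stationary random measures and mass-stationarity, \emph{Ann. Probab.} \textbf{37} (2009), 790--813.

\end{thebibliography}

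\end{document}
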